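# Global Solutions of Robust Optimization Under Objective Functional Uncertainty: Radial Networks, Nine Devices and the Factor $(6/\pi)^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust optimization under objective functional uncertainty (ObRO), an adversary deforms the cost curve of each device within a budget of total deviation. This paper finds the worst curves and the best schedule when the horizon is long, the nominal optimum is nondegenerate, and the budgets are small. One semidefinite program (SDP) gives the extra cost of uncertainty within the factor $(6/\pi)^{1/3}\approx1.2407$, and achieving any smaller factor is NP-hard. The SDP is exact for up to nine devices and can fail for ten. For batteries on a radial distribution network, it is exact for any number of devices. In the exact cases, adding parabolic caps to the reference curves is a worst case, and an optimal schedule samples a linear image of the sphere in $\mathbb R^3$.

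## I. Introduction

Robust optimization usually protects a decision against uncertain parameters. Preference robust optimization lets a whole utility function be uncertain, subject to shape constraints [2]. Song, Lu, Li, Feng and Liu [1] dropped the shape constraints and introduced ObRO, motivated by poorly known battery degradation curves. Their method solves a growing sequence of mixed-integer programs, and its stated guarantee is local in the decision.

In the scheduling model of [1], one uncertain curve is charged in every time slot. A battery that keeps to one power level lets the adversary concentrate its budget there, so the battery should spread its levels. Several batteries must also coordinate, because their deviations add up in the network. This raises a question that appears not to have been asked. *What is the best joint way to spread the decisions, which curves are worst against it, and can both be computed efficiently?*

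We answer it for long horizons and small budgets, with three contributions.

1) We give an SDP that produces both a schedule and adversarial curves. Their costs, measured above the nominal optimum, differ by a factor less than $(6/\pi)^{1/3}$. They coincide for up to nine devices, and nine is best possible.

2) We prove that no polynomial-time algorithm achieves a smaller factor unless P = NP, even when the nominal problem is a convex quadratic program.

3) We prove that on every radial network with linear DistFlow equations the SDP is exact and splits into blocks of order at most three.

Several tools come from earlier work. Devroye and Letac [4] combined Archimedes' theorem on the sphere with a rank bound to show that every correlation matrix of order at most nine is attained with uniform marginals. Counterexamples were found in order twelve [5] and recently in order ten [6]. Our threshold of nine rests on these ideas and on the rank reduction of [7], [8]. Gluing vector configurations along a tree is familiar from matrix completion and graph realization [9], [10]. The hardness proof follows the framework of [11], [12]. The benefit of randomized robust decisions is studied in [3]. The known exactness of conic relaxations on radial networks [13] concerns a different nonconvexity, that of the AC power flow equations.

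Section II states the problem and Section III solves it. Section IV proves the complexity threshold, Section V treats radial networks, and Section VI concludes.

## II. Problem formulation

Device $i=1,\dots,n$ has a compact operating interval $I_i$ and a reference curve $f_i^0$. Following [1], a continuous curve $f_i=f_i^0+g_i$, or its error $g_i$, is *admissible* if

$$
\begin{gathered}
\|g_i\|_\infty\le\delta_i^{\max},\qquad \mathcal D_i(f_i):=\int_{I_i}|g_i|\le d_i^{\max},\\
|f_i(a)-f_i(b)|\le L_i|f_i^0(a)-f_i^0(b)|\quad\forall a,b\in I_i,
\end{gathered}\tag{1}
$$

where $\delta_i^{\max}>0$ and $L_i>1$. Let $\mathcal N$ be the set of admissible tuples. The ObRO cost per slot over $T$ slots is

$$
V_T=\frac1T\min_{x^1,\dots,x^T\in\mathcal S_x}\ \max_{f\in\mathcal N}\Big\{\sum_{t=1}^T\Big[c(x^t)+\sum_i f_i(x_i^t)\Big]-\epsilon\sum_i\mathcal D_i(f_i)\Big\}.\tag{2}
$$

Its components are as follows.

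1) *Decisions.* The set $\mathcal S_x\subseteq\prod_iI_i$ is compact. Daily load cycles and storage limits are added in Section V.

2) *Objective.* The continuous function $c$ is a known cost, such as voltage deviation, and $\epsilon\ge0$ is fixed. The nominal cost is $J(x)=c(x)+\sum_if_i^0(x_i)$.

3) *Budgets.* We write $d_i^{\max}=s^3d_i$ with fixed $d_i>0$. "For small $s$" means for all $s\in(0,s_0]$, where $s_0>0$ depends on the other data but not on $T$.

**Assumption 1.** $J$ has a unique minimizer $\bar x$ on $\mathcal S_x$. There are a subspace $H$ on which no coordinate vanishes identically, a symmetric matrix $Q$ that is positive definite on $H$, and $\nu>0$, such that for all $y$ near $0$:

- if $y\in H$, then $\bar x+y\in\mathcal S_x$ and $J(\bar x+y)=J(\bar x)+y^\top Qy$;
- if $\bar x+y\in\mathcal S_x$, then $J(\bar x+y)\ge J(\bar x)+y^\top Qy+\nu\operatorname{dist}(y,H)$.

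**Assumption 2.** There are $m,M>0$ with $m|a-b|\le|f_i^0(a)-f_i^0(b)|\le M|a-b|$ for all $i$ and $a,b\in I_i$.

**Remark 1.** Assumption 1 describes a nondegenerate optimum of a quadratic cost plus absolute-value terms over a polytope, at which every device can still move. The subspace $H$ consists of the directions that preserve the active constraints and kinks. Concave curves are allowed when quadratic network costs outweigh them. The numerical test in [1] has no such network term and is not covered.

By Assumption 2, the last condition in (1) holds whenever $g_i$ is $(L_i-1)m$-Lipschitz. Conversely, every admissible $g_i$ is $(L_i+1)M$-Lipschitz.

**Definition 1 (Robust premium).** With $X$ ranging over random vectors in $\mathcal S_x$, the robust premium is

$$
\Pi=\inf_X\ \sup_{f\in\mathcal N}\ \mathbb E\Big[J(X)+\sum_ig_i(X_i)\Big]-J(\bar x).\tag{3}
$$

This is the long-run extra cost in the deterministic problem (2).

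**Lemma 1.** Let $C_0=\frac12\sum_i(L_i+1)M|I_i|$. Then

$$
\Pi-\frac{\epsilon}{T}\sum_id_i^{\max}\ \le\ V_T-J(\bar x)\ \le\ \Pi+\frac{C_0}{\sqrt T}.\tag{4}
$$

*Proof.* For the lower bound, let $X$ be the decision in a uniformly random slot of an optimal schedule.

For the upper bound, let $x^1,\dots,x^T$ be independent copies of any $X$. Let $F_i$ and $\hat F_i$ be the true and empirical distribution functions of coordinate $i$. Integration by parts gives, for all admissible $g_i$ simultaneously,

$$
\Big|\frac1T\sum_tg_i(x_i^t)-\mathbb Eg_i(X_i)\Big|\le(L_i+1)M\int_{I_i}|\hat F_i-F_i|.
$$

Pointwise, $\mathbb E|\hat F_i-F_i|\le1/(2\sqrt T)$. So the expected worst-case cost of the sampled schedule exceeds that of $X$ by at most $C_0/\sqrt T$. ∎

## III. The solution method

### A. The algorithm details

A deviation that is uniform on $[-w,w]$ has variance $w^2/3$. An error of area $d$ adds at most $d/(2w)$ to its expected cost. This suggests the convex program

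$$
\Theta=\min\Big\{\frac13\operatorname{tr}(QW)+\sum_{i=1}^n\frac{d_i}{2\sqrt{W_{ii}}}\ :\ W\succeq0,\ \operatorname{range}W\subseteq H\Big\}.\tag{5}
$$

It is an SDP, since $w_i^2\le W_{ii}$ and $t_iw_i\ge1$, with $t_i,w_i\ge0$, are $2\times2$ matrix inequalities. A minimizer exists because the objective is lower semicontinuous, coercive, and finite at the orthogonal projector onto $H$.

For $r\ge3$, a coordinate of a uniform point on the unit sphere in $\mathbb R^r$ has density $c_r(1-u^2)^{(r-3)/2}$ on $[-1,1]$. We use the constants

$$
c_r=\frac{\Gamma(r/2)}{\sqrt\pi\,\Gamma((r-1)/2)},\qquad
\alpha_r=\Big(\frac{12c_r^2}{r}\Big)^{1/3},\qquad
\alpha=\Big(\frac6\pi\Big)^{1/3}.
$$

For $r=3$ the density is constant, which is Archimedes' theorem, and $\alpha_3=1$. Log-convexity of $\Gamma$ gives $c_r^2\le(r-1)/(2\pi)$, so

$$
\alpha_r\le\alpha\,(1-1/r)^{1/3}.\tag{6}
$$

**Algorithm 1.**

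1. Find a minimizer $W$ of (5). Set $w_i=\sqrt{W_{ii}}$ and $\kappa_i=3d_i/(4w_i^3)$.
2. Factor $W=BB^\top$ with $B\in\mathbb R^{n\times r}$ and $r=\max\{3,\operatorname{rank}W\}$.
3. In each slot, draw $U$ uniformly from the unit sphere in $\mathbb R^r$ and use the decision
$$X^*=\bar x+s\sqrt{r\alpha_r/3}\;BU.$$
4. Return the curves $f_i^*=f_i^0+g_i^*$, where
$$g_i^*(x)=\kappa_i\big(s^2w_i^2-(x-\bar x_i)^2\big)_+.$$

### B. Optimality analysis

**Theorem 1 (Two-sided bound).** Under Assumptions 1–2, the following hold for small $s$.

(a) The curves $f^*$ are admissible, and under them every $x\in\mathcal S_x$ costs at least $J(\bar x)+s^2\Theta$.

(b) The decision $X^*$ is feasible, and under every $f\in\mathcal N$ its expected cost is at most $J(\bar x)+\alpha_rs^2\Theta$.

Hence

$$
s^2\Theta\le\Pi\le\alpha_rs^2\Theta.\tag{7}
$$

If $\operatorname{rank}W\le3$, then $\Pi=s^2\Theta$ and $(X^*,f^*)$ is a global saddle point of (3).

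*Proof.* Let $K=\operatorname{diag}(\kappa_i)$. The gradient of the objective of (5) at $W$ is $(Q-K)/3$. The directions $\pm W$ and $yy^\top$, $y\in H$, are feasible. Therefore

$$
\operatorname{tr}(QW)=\sum_i\kappa_iw_i^2,\qquad y^\top(Q-K)y\ge0\quad\forall y\in H.\tag{8}
$$

Since $d_i/(2w_i)=\frac23\kappa_iw_i^2$, we obtain $\Theta=\sum_i\kappa_iw_i^2$.

(a) The cap $g_i^*$ has area $\frac43\kappa_is^3w_i^3=s^3d_i$, height $\kappa_is^2w_i^2$ and Lipschitz constant $2\kappa_isw_i$. It is thus admissible for small $s$. For $x=\bar x+y\in\mathcal S_x$, the inequality $(u)_+\ge u$ gives

$$
J(x)-J(\bar x)+\sum_ig_i^*(x_i)\ \ge\ s^2\Theta+\big[J(x)-J(\bar x)-y^\top Ky\big].
$$

Let $y'$ be the orthogonal projection of $y$ onto $H$. By (8),

$$
y^\top(Q-K)y\ \ge\ (y-y')^\top(Q-K)(y+y')\ \ge\ -2\|Q-K\|\,\|y\|\operatorname{dist}(y,H).
$$

By Assumption 1, the bracket is then nonnegative on an open neighborhood of $\bar x$ that does not depend on $s$. Outside this neighborhood, $J-J(\bar x)$ has a positive lower bound by compactness. That bound exceeds $s^2\Theta$ for small $s$, and $g_i^*\ge0$. This proves (a).

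(b) The deviation $X^*-\bar x$ lies in $H$ and has norm $O(s)$, so $X^*$ is feasible for small $s$. Since $\mathbb E\,UU^\top=I/r$,

$$
\mathbb EJ(X^*)-J(\bar x)=\tfrac13\alpha_rs^2\operatorname{tr}(QW).
$$

Row $i$ of $B$ has length $w_i$, so the density of $X_i^*$ is at most

$$
\frac{c_r}{sw_i\sqrt{r\alpha_r/3}}=\frac{\alpha_r}{2sw_i}.
$$

Hence $\mathbb Eg_i(X_i^*)\le\alpha_rs^2d_i/(2w_i)$ for every admissible $g_i$. Summing these bounds gives $\alpha_rs^2\Theta$. ∎

**Remark 2.** The premium scales as the budget to the power $2/3$. A constant schedule pays at least the order of the square root of the budget, since the adversary can put a tent at its operating point.

**Remark 3.** If $\mathcal S_x\subseteq\bar x+H$ and $J$ is quadratic, the smallness condition is explicit. It suffices that $X^*$ be feasible, $\kappa_is^2w_i^2\le\delta_i^{\max}$ and $2\kappa_isw_i\le(L_i-1)m$.

The negative results use the following family. For a subspace $H$ on which no coordinate vanishes identically, the *standard instance* of $H$ has

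$$
\begin{gathered}
I_i=[-1,1],\quad \mathcal S_x=H\cap[-1,1]^n,\quad f_i^0(x)=x^2+3x,\quad c(x)=-3\textstyle\sum_ix_i,\\
\delta_i^{\max}=1,\qquad L_i=2,\qquad d_i=4/3.
\end{gathered}
$$

Here $J(x)=\|x\|^2$, and both assumptions hold with $\bar x=0$, $Q=I$, $m=1$ and $M=5$. For $g:\mathbb R\to\mathbb R$, the error $s^2g(x/s)$ is admissible whenever

$$
\textstyle\int|g|\le4/3,\qquad s^2\|g\|_\infty\le1,\qquad s\operatorname{Lip}(g)\le1.\tag{9}
$$

**Theorem 2 (Nine devices).** Under Assumptions 1–2, if $n\le9$, then (5) has a minimizer of rank at most three, so $\Pi=s^2\Theta$ for small $s$. For every $n\ge10$, some standard instance has $\Pi>s^2\Theta$ for all $s\le1/3$.

*Proof.* The first claim follows from rank reduction. The second holds because equality forces uniform marginals. See Appendix A. ∎

## IV. The limit of efficient computation

Call a number $A$ a *$\rho$-estimate* for an instance if $As^2\le\Pi\le\rho As^2$ for small $s$.

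**Theorem 3 (Approximation threshold).**

(a) Under Assumptions 1–2, an $\alpha$-estimate can be computed in polynomial time from rational $Q$, $H$ and $d$.

(b) For every $1\le\rho<\alpha$, computing a $\rho$-estimate is NP-hard, even for standard instances on which $c$ vanishes. There are also constants $s$ and $T$ for which approximating $V_T$ within the factor $\rho$ is NP-hard on these instances.

*Proof.* (a) Let $r=\max\{n,3\}$. Evaluating (5) at the projector onto $H$ yields an upper bound on $\operatorname{tr}W$ and positive lower bounds on the $W_{ii}$, all of polynomial bit length. The ellipsoid method therefore finds $A$ with $(1-1/r)^{1/3}\Theta\le A\le\Theta$ in polynomial time. By (6) and (7), $A$ is an $\alpha$-estimate.

(b) See Appendix B. ∎

## V. Application to battery scheduling on radial networks

### A. Network model

Consider a tree with nodes $0,\dots,N$, rooted at the substation $0$, with batteries at $n$ nodes. Let $y_j$, $p_j$ and $v_j$ be the deviations from nominal operation of the charging power at $j$, the power flowing into $j$, and the voltage at $j$. Set $y_j=0$ where there is no battery. The linear DistFlow model [14] used in [1] reads

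$$
p_j=y_j+\sum_{k\text{ child of }j}p_k,\qquad v_k=v_j-R_kp_k\quad(k\text{ a child of }j),\qquad v_0=0,\tag{10}
$$

where $R_k$ is the resistance of the line into $k$. These equations determine $p$ and $v$ linearly from $y$.

An instance is *radial* if $H$ is defined by setting some (possibly none) of the $p_j$ and $v_j$ to zero, and

$$
y^\top Qy=\sum_j\big(q_j^yy_j^2+q_j^pp_j^2+q_j^vv_j^2\big)\tag{11}
$$

with real coefficients. The three terms represent the curvature of the degradation curves, line losses and quadratic voltage costs. The equations of $H$ represent active line limits, active voltage limits and kinks of $|V_j-1|$.

### B. Exact solution

Because of the voltage terms, $Q$ is in general dense. Even so, the network equations can always be solved in three dimensions, which is the dimension that Archimedes' theorem requires.

**Lemma 2.** If vectors $y_j,p_j,v_j$ in a Euclidean space satisfy (10), then there are vectors in $\mathbb R^3$ with the same lengths that satisfy (10).

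*Proof.* Move each battery to a new leaf, and replace each node having more than two children by a chain, using lines of zero resistance. Solutions extend to the new tree and restrict back to the old one. So we may assume that every node has at most two children and that $y_j=0$ except at leaves.

Let $E_j$ be the span of $v_j$, $p_j$ and the flows $p_k$ into the children of $j$. At an internal node, $p_j$ is the sum of these flows. Hence $\dim E_j\le3$ for all $j$. Also $y_j\in E_j$, because $y_j$ equals $0$ or $p_j$.

We construct linear isometric embeddings $\phi_j:E_j\to\mathbb R^3$ from the root downward, with $\phi_0$ arbitrary. Let $k$ be a child of $j$. Since $v_k=v_j-R_kp_k$,

$$
\operatorname{span}\{v_k,p_k\}\subseteq E_j\cap E_k.
$$

Restrict $\phi_j$ to this span and extend it to an isometric embedding $\phi_k$ of $E_k$. This is possible because $\dim E_k\le3$.

Replace $y_j,p_j,v_j$ by their images under $\phi_j$. Lengths are preserved. As $\phi_j$ and $\phi_k$ agree on $v_k$ and $p_k$, applying $\phi_j$ to the equations at node $j$ and on its outgoing lines shows that the new vectors satisfy (10). ∎

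**Theorem 4 (Exactness on radial networks).** For every radial instance satisfying Assumptions 1–2, program (5) has a minimizer of rank at most three. Hence $\Pi=s^2\Theta$ for small $s$, and Algorithm 1 with this minimizer returns a global saddle point of (3). Moreover, (5) is equivalent to an SDP with $O(N)$ blocks of order at most three.

*Proof.* Write $W=BB^\top$, regard the rows of $B$ as vectors $y_j$, and define vectors $p_j,v_j$ by (10). Applying (11) to each column of $B$ gives

$$
\operatorname{tr}(QW)=\sum_j\big(q_j^y\|y_j\|^2+q_j^p\|p_j\|^2+q_j^v\|v_j\|^2\big).
$$

The diagonal entries of $W$ are the numbers $\|y_j\|^2$. The constraint $\operatorname{range}W\subseteq H$ says that certain $p_j$ and $v_j$ have length zero. Thus both feasibility and cost in (5) depend only on lengths. Lemma 2 turns any minimizer into one of rank at most three, and Theorem 1 applies.

For the last claim, use the modified tree from Lemma 2. Assign to each internal node $j$ the Gram matrix of $v_j$ and the flows into its children. Assign to each leaf the Gram matrix of $(v_j,p_j)$. Every squared length is a linear function of one block.

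Require the blocks to be positive semidefinite, the prescribed zero lengths to vanish, and the blocks at the two ends of the line into $k$ to give the same Gram matrix for $(v_k,p_k)$. Every feasible $W$ gives such blocks. Conversely, each block can be realized in $\mathbb R^3$ and aligned with its parent by an orthogonal map, as in Lemma 2. This gives a feasible $W$ of the same cost. ∎

The result extends to daily load cycles, storage limits, and curves that depend on the absolute power, as in [1].

**Corollary 1.** Let the slot data repeat with an even period $h$. Suppose that:

- each slot $k=1,\dots,h$ satisfies Assumption 1, with its own minimizer $\bar x^k$ and common radial $Q$ and $H$;
- each $f_i^0$ is even on a symmetric interval and satisfies Assumption 2 on the nonnegative half;
- for each $i$, the levels $|\bar x_i^1|,\dots,|\bar x_i^h|$ are distinct and nonzero;
- the nominal schedule is energy-neutral over a period and satisfies the storage limits strictly.

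Then, for small $s$, the ObRO cost per slot under the storage limits exceeds the nominal cost per slot by an amount that tends to $(2h)^{-2/3}s^2\Theta$ as the number of periods grows.

*Proof.* Put $\tilde s=(2h)^{-1/3}s$. By the last condition in (1), all admissible errors are even.

For the lower bound, place the cap of Algorithm 1 with scale $\tilde s$ at each of the $2h$ points $\pm\bar x_i^k$. For small $s$ these caps are disjoint. Their sum is even and has area $s^3d_i$, so it is admissible. The proof of Theorem 1(a) shows that every slot costs at least $\tilde s^2\Theta$ more than its nominal optimum.

For the upper bound, take $B\in\mathbb R^{n\times3}$ from Theorem 4. Draw one $U$ per period and use $\bar x^k+(-1)^k\tilde sBU$ in slot $k$. The stored energy stays within $O(s)$ of its nominal trajectory, so the limits hold.

The absolute powers of battery $i$ in the $h$ slots are uniform on $h$ disjoint intervals of length $2\tilde sw_i$ in the positive half-line. There, $\int|g_i|\le s^3d_i/2=h\tilde s^3d_i$. The expected extra cost per slot is therefore at most

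$$
\tilde s^2\Big(\tfrac13\operatorname{tr}(QW)+\sum_i\frac{d_i}{2w_i}\Big)=\tilde s^2\Theta.
$$

The estimates of Lemma 1, applied to each of the $h$ slots, complete the proof. ∎

### C. A closed-form example

Let $n$ batteries share one line, so that $H=\mathbb R^n$ and

$$
y^\top Qy=\sum_iq_iy_i^2+q_0\Big(\sum_iy_i\Big)^2,\qquad q_i>0,\ q_0\ge0.
$$

Set $w_i=(3d_i/(4q_i))^{1/3}$ and suppose that no $w_i$ exceeds the sum of the others. Then some closed planar polygon has sides of lengths $w_i$. The Gram matrix of these sides minimizes every individual term in (5) and makes the shared term vanish. Hence

$$
\Theta=\sum_iq_i^{1/3}(3d_i/4)^{2/3},
$$

whatever the value of $q_0$. Each battery spreads its power uniformly while the flow on the shared line stays constant. Independent uniform spreading corresponds to diagonal $W$ and replaces $q_i$ by $q_i+q_0$. If $q_0=7q_i$ for all $i$, it doubles the premium.

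## VI. Conclusion

For long horizons, small budgets and a nondegenerate nominal optimum, one SDP solves ObRO exactly on radial networks and for up to nine devices. In general it achieves the factor $(6/\pi)^{1/3}$, which is optimal unless P = NP. The results do not cover budgets large enough to activate the height or slope bounds in (1), devices held at a limit, or binding storage limits.

## Appendix A: Proof of Theorem 2

**Lemma 3 ([6]).** For every $n\ge10$, some $n\times n$ correlation matrix is not the correlation matrix of any random vector with uniform marginals.

*Proof of Theorem 2.* We first use the rank reduction of [7], [8]. Let $W=BB^\top$ be a minimizer of least rank $k$, with $B\in\mathbb R^{n\times k}$. If $k(k+1)/2>n$, there is a symmetric $Z\ne0$ such that $BZB^\top$ has zero diagonal.

The matrices $B(I+tZ)B^\top$ are feasible while $I+tZ\succeq0$. Their cost is affine in $t$, and therefore constant by optimality. Moving $t$ until $I+tZ$ becomes singular lowers the rank, a contradiction. So $k(k+1)/2\le n$, and $k\le3$ when $n\le9$.

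Now let $n\ge10$. The correlation matrices attained with uniform marginals on $[-1,1]$ form a convex set, by mixing. By Lemma 3, some extreme point $\Omega$ of the set of all correlation matrices is not attained. Take the standard instance of $H=\operatorname{range}\Omega$. Each term $W_{ii}/3+2/(3\sqrt{W_{ii}})$ in (5) is at least $1$, with equality at $W=\Omega$. Hence $\Theta=n$.

Suppose that $\Pi\le s^2n$ for some $s\le1/3$. The infimum in (3) is attained, by weak compactness and lower semicontinuity. Let $X$ attain it and put $Y=X/s$. By (9),

$$
\sum_i\mathbb E\big[Y_i^2+g_i(Y_i)\big]\le n\tag{12}
$$

whenever $\int|g_i|\le4/3$, $\|g_i\|_\infty\le2$ and $\operatorname{Lip}(g_i)\le3$. Taking every $g_i(y)=(1-y^2)_+$ shows that $|Y_i|\le1$ almost surely.

Let $\varphi$ be a polynomial with $\int_{-1}^1\varphi<0$. For one index $i$, replace $g_i$ by $1-y^2+t\varphi(y)$ on $[-1,1]$, continued to zero outside with slope $\pm1$. Its tails and its negative part have area $O(t^2)$. Thus

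$$
\int|g_i|=\frac43+t\int_{-1}^1\varphi+O(t^2)<\frac43
$$

for small $t>0$, and (12) gives $\mathbb E\varphi(Y_i)\le0$. Adding constants and changing signs yields $\mathbb E\varphi(Y_i)=\frac12\int_{-1}^1\varphi$ for every polynomial. So each $Y_i$ is uniform on $[-1,1]$.

The correlation matrix $\Omega'$ of $Y$ has its range in $H$. Hence $\Omega\pm t(\Omega'-\Omega)$ are correlation matrices for small $t$. Extremality forces $\Omega'=\Omega$, which contradicts the choice of $\Omega$. ∎

## Appendix B: Proof of Theorem 3(b)

A *Smooth Label Cover* instance is a regular graph $(\mathcal V,\mathcal E)$ with a map $\psi_{eu}:[k]\to[k']$ for each edge $e$ and each endpoint $u$. A labeling $\lambda:\mathcal V\to[k]$ satisfies $e=uu'$ if $\psi_{eu}(\lambda(u))=\psi_{eu'}(\lambda(u'))$.

**Lemma 4 ([11]; [12, Theorem 2.1]).** For all $\zeta,\gamma>0$ there are constants $k,k'$, and a constant $\Delta$ depending only on $\zeta$, such that it is NP-hard to distinguish:

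- YES: some labeling satisfies all edges;
- NO: every labeling satisfies less than a $\zeta$ fraction of the edges.

This holds for instances with the following properties.

1. For each vertex $u$ and labels $a\ne a'$, at most a $\gamma$ fraction of the edges $e$ at $u$ have $\psi_{eu}(a)=\psi_{eu}(a')$.
2. Every preimage $\psi_{eu}^{-1}(j)$ has at most $\Delta$ elements.
3. Every set of $\eta|\mathcal V|$ vertices spans at least $\eta^2|\mathcal E|/2$ edges.

Let $\mathcal Z$ be the space of families $(z_u)_{u\in\mathcal V}$, $z_u\in\mathbb R^k$, that satisfy

$$
\sum_{a\in\psi_{eu}^{-1}(j)}z_u(a)=\sum_{a\in\psi_{eu'}^{-1}(j)}z_{u'}(a)\qquad\forall e=uu',\ j\in[k'].\tag{13}
$$

The next lemma is the decoding argument of [11], [12], in the form needed here.

**Lemma 5.** For all $\theta,\eta\in(0,1)$, one can choose $\zeta,\gamma$ so that in every NO instance and for every $z\in\mathcal Z$, the set

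$$
\mathcal V'=\{u:\|z_u\|_2\le2,\ \|z_u\|_\infty\ge\theta\}
$$

has fewer than $\eta|\mathcal V|$ elements.

*Proof.* Choose $\zeta=\eta^2\theta^4/1024$, then $N_0=64\Delta^2/\theta^2$ and $\gamma=\eta^2/(4N_0^2)$. Suppose that $|\mathcal V'|\ge\eta|\mathcal V|$. For $u\in\mathcal V'$ define

$$
\mathcal A_u=\{a:|z_u(a)|\ge\theta/(4\Delta)\},\qquad \mathcal B_u=\{a:|z_u(a)|\ge\theta/2\}.
$$

Then $|\mathcal A_u|\le N_0$ and $1\le|\mathcal B_u|\le16/\theta^2$.

Call an edge $e$ inside $\mathcal V'$ *good* if $\psi_{eu}$ is injective on $\mathcal A_u$ for both endpoints $u$. By property 1, at most $\gamma N_0^2|\mathcal E|=\eta^2|\mathcal E|/4$ edges inside $\mathcal V'$ are not good. By property 3, at least $\eta^2|\mathcal E|/4$ are good.

For a good edge $e=uu'$, take $a$ with $|z_u(a)|\ge\theta$ and let $j=\psi_{eu}(a)$. By injectivity and property 2, the left side of (13) has absolute value at least $3\theta/4$. On the right side, at most one label lies in $\mathcal A_{u'}$, and the others contribute at most $\theta/4$. So some $a'\in\mathcal B_{u'}$ has $\psi_{eu'}(a')=j$.

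Label each $u\in\mathcal V'$ independently and uniformly from $\mathcal B_u$. Each good edge is satisfied with probability at least $\theta^4/256$. The expected satisfied fraction is at least $\zeta$, a contradiction. ∎

**Lemma 6.** Let $0<b\le1$, $\ell=4/(3b^2)$ and $g(y)=\ell(b-|y|)_+$, so that $\int g=4/3$. With $\omega$ uniform on $\{\pm1\}^k$, every $z\in\mathbb R^k$ satisfies

$$
\Phi(z):=\|z\|_2^2+\mathbb E\,g(\langle z,\omega\rangle)\ \ge\ e^{-8b^2}\alpha-\ell\|z\|_\infty.
$$

*Proof.* Let $\sigma=\|z\|_2$ and let $G$ be standard normal. Goldstein [15] proved that for independent centered variables $\xi_a$ of total variance $1$, the Wasserstein-1 distance between $\sum_a\xi_a$ and $G$ is at most $\sum_a\mathbb E|\xi_a|^3$. For $z\ne0$ this gives

$$
|\mathbb Eg(\langle z,\omega\rangle)-\mathbb Eg(\sigma G)|\le\ell\sigma^{-2}\sum_a|z(a)|^3\le\ell\|z\|_\infty,
$$

and the left side vanishes for $z=0$.

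If $\sigma\ge1/4$, the density of $\sigma G$ on $[-b,b]$ is at least $e^{-8b^2}/(\sqrt{2\pi}\,\sigma)$. By the AM–GM inequality,

$$
\sigma^2+\mathbb Eg(\sigma G)\ge e^{-8b^2}\Big(\sigma^2+\frac{4}{3\sqrt{2\pi}\,\sigma}\Big)\ge3e^{-8b^2}\Big(\frac{2}{3\sqrt{2\pi}}\Big)^{2/3}=e^{-8b^2}\alpha.
$$

If $\sigma<1/4$, then $\mathbb Eg(\sigma G)\ge\mathbb Eg(G/4)\ge\frac{16}{3\sqrt{2\pi}}e^{-8b^2}>e^{-8b^2}\alpha$. ∎

*Proof of Theorem 3(b).* Fix $\rho'\in(\rho,\alpha)$. Choose $b$, then $\theta$ and $\eta$, so small that

$$
(1-\eta)\big(e^{-8b^2}\alpha-\ell\theta\big)\ge\rho'.
$$

Take $\zeta,\gamma$ from Lemma 5. Given a Smooth Label Cover instance, create one device for each pair $(u,\omega)\in\mathcal V\times\{\pm1\}^k$, so that $n=2^k|\mathcal V|$. Let

$$
H=\big\{(\langle z_u,\omega\rangle)_{u,\omega}:z\in\mathcal Z\big\}.
$$

In a YES instance, the unit vectors $z_u=e_{\lambda(u)}$ of a satisfying labeling obey (13). So $H$ contains some $\chi\in\{\pm1\}^n$. Instances in which a coordinate vanishes on $H$ can therefore be rejected in polynomial time. For the others, form the standard instance of $H$. The cost $c$ vanishes on $H$, by the symmetry $\omega\mapsto-\omega$. Let $s\le1/\ell$.

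*YES case.* Take $X=s\xi\chi$ with $\xi$ uniform on $[-1,1]$. Then

$$
\Pi\le n\Big(\frac{s^2}{3}+\frac{4s^3/3}{2s}\Big)=ns^2.
$$

*NO case.* Give every device the error $s^2g(x/s)$, which is admissible by (9). A feasible point $x=(s\langle z_u,\omega\rangle)_{u,\omega}$ then costs

$$
ns^2\cdot\frac1{|\mathcal V|}\sum_u\Phi(z_u).
$$

If $u\notin\mathcal V'$, then either $\Phi(z_u)\ge\|z_u\|_2^2>4$ or $\|z_u\|_\infty<\theta$. In both cases $\Phi(z_u)\ge e^{-8b^2}\alpha-\ell\theta$, using Lemma 6 in the second. Since $\Phi\ge0$, Lemma 5 gives $\Pi\ge\rho'ns^2$.

A $\rho$-estimate is thus at most $n$ in the YES case and greater than $n$ in the NO case. This proves the first claim.

Finally, fix a rational $s\le1/\ell$. Standard instances have $C_0=15n$, so Lemma 1 gives $|V_T-\Pi|/n\to0$ uniformly as $T\to\infty$. For a sufficiently large constant $T$, the values of $V_T$ in the two cases therefore differ by a factor greater than $\rho$. ∎

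## References

[1] Y. Song, Y. Lu, G. Li, K. Feng, and Q. Liu, "Robust optimization under objective functional uncertainty," arXiv:2605.18669, 2026.

[2] B. Armbruster and E. Delage, "Decision making under uncertainty when preference information is incomplete," *Management Science*, vol. 61, 2015.

[3] E. Delage, D. Kuhn, and W. Wiesemann, "'Dice'-sion-making under uncertainty: When can a random decision reduce risk?" *Management Science*, vol. 65, 2019.

[4] L. Devroye and G. Letac, "Copulas with prescribed correlation matrix," in *Séminaire de Probabilités XLVII*, Springer, 2015, pp. 585–601.

[5] B. Wang, R. Wang, and Y. Wang, "Compatible matrices of Spearman's rank correlation," arXiv:1810.03477, 2018.

[6] R. Wang and Z. Zhang, "The exact dimensional threshold for Spearman rank-correlation compatibility," arXiv:2609.16278, 2026.

[7] A. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

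[8] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[9] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 58, 1984.

[10] M. Belk and R. Connelly, "Realizability of graphs," *Discrete Comput. Geom.*, vol. 37, 2007.

[11] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," in *Proc. SODA*, 2012.

[12] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413, 2014.

[13] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[14] M. Farivar, L. Chen, and S. Low, "Equilibrium and dynamics of local voltage control in distribution systems," in *Proc. IEEE CDC*, 2013.

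[15] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, 2010.
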